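\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite,algorithm,float}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathscr{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Three Distributed Actuators Approximately Control 1-D Semilinear Parabolic PDE Systems With Any Locally Lipschitz Reaction Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies scalar parabolic partial differential equation (PDE) systems whose reaction term $f$ is only assumed to be locally Lipschitz. No growth or sign condition is imposed, so solutions may blow up. We prove that on an interval, three fixed distributed actuators with unconstrained amplitudes make every such system approximately controllable, in the supremum norm and in any positive time. On a smooth bounded domain in $\R^N$, the same holds for any actuator family that contains $N+2$ explicit profiles and approximately controls the linear equation. The last requirement can be dropped if $|f(s)/s|\to\infty$ as $|s|\to\infty$. The proof classifies the functions that can be obtained from an arbitrary $f$ by averaging its translates. Next, assuming both actuator requirements, $f(0)=0$, and a unique continuation property of the sensors, we construct a switching event-triggered output feedback from a sufficiently accurate Galerkin/neural-network model. It gives exponential stability from any prescribed ball. For small disturbances, it also gives ultimate boundedness and a finite $H_\infty$ gain. The actuators depend neither on $f$ nor on the ball. Finally, the results are applied to a catalytic rod and to explosive reactions.
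\end{abstract}

\begin{IEEEkeywords}
Parabolic partial differential equation systems, approximate controllability, blow-up, dither, event-triggered control, unknown nonlinearities.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{iffusion-reaction} processes are usually controlled through a few actuators with fixed spatial profiles. A standard design reduces the partial differential equation (PDE) to its slow Galerkin modes \cite{CD}. Sun, Zhang, Wu and Zhang \cite{SZWZ} combined this reduction with a neural network (NN) model and with the switching event trigger of Selivanov and Fridman \cite{SF16}. Their aim was semi-global stabilization of a one-dimensional plant whose reaction term is unknown and merely locally Lipschitz. Their result is conditional: certain matrix inequalities must be feasible, and a ratio of eigenvalues must be small enough.

This leaves open whether the problem is solvable in such generality. A locally Lipschitz function can grow and oscillate arbitrarily fast. Large solutions can then blow up almost at once, at many more places than there are actuators. Can a fixed finite family of actuators handle every reaction term and every initial state?

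The stabilization results known to us restrict the nonlinearity or let the actuators vary. Global Lipschitz or sector bounds are used in \cite{LP,SF25,LZHP}. Rodrigues \cite{Rod} allows polynomial terms of either sign, but the number of actuators depends on the degree and on the size of the initial state. Controls confined to a subdomain can handle some logarithmically superlinear terms \cite{FZ,LB}, but in general they cannot prevent blow-up \cite{FZ}.

The closest results come from the saturation method of Jurdjevic and Kupka \cite{JK} and of Agrachev and Sarychev \cite{AS}. With it, approximate controllability by finitely many profiles was proved for reaction-diffusion equations by Glatt-Holtz, Herzog and Mattingly \cite{GHM}, on tori by Nersesyan \cite{Ner}, and on compact manifolds by Buffe, Duca and Parada \cite{BDP}. These proofs extract new control directions from the leading term of a polynomial. A general locally Lipschitz function has no leading term.

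This paper answers the above question positively for the one-dimensional plants of \cite{SZWZ} with smooth coefficients, and it gives a criterion in every dimension. The contributions are as follows.
\begin{itemize}
\item Suppose that the actuators include $N+2$ explicit profiles, where $N$ is the space dimension. Then they approximately control the system for \emph{every} locally Lipschitz $f$ if and only if they do so for $f=0$ (Theorem \ref{t1}). On an interval, three actuators suffice (Corollary \ref{c1}). If $|f(s)/s|\to\infty$ as $|s|\to\infty$, the $N+2$ profiles alone suffice on every smooth bounded domain.
\item The leading term is replaced by a classification that is valid for all $f$ (Proposition \ref{p1}). Fast oscillation of the input, or dither \cite{ZS}, always produces a linear reaction term, a freely adjustable linear gain, a polynomial source, or sharply localized sources.
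\item If the linear equation is approximately controllable, $f(0)=0$, and the sensors have a unique continuation property, the same actuators give semi-global exponential stabilization by switching event-triggered output feedback (Theorem \ref{t2}). The design uses a sufficiently accurate Galerkin/NN model and tolerates small disturbances. It needs no spectral gap and no feasibility hypothesis.
\end{itemize}

Section \ref{s2} collects linear estimates. Section \ref{s3} formulates the problem and introduces dither. Section \ref{s4} proves controllability, and Section \ref{s5} designs the controller. Examples and conclusions follow in Sections \ref{s6} and \ref{s7}.

\textit{Notations:} $|\cdot|$ is the Euclidean norm or Lebesgue measure, and $\|\cdot\|$ is the supremum norm. We write $Q_T=\Omega\times(0,T)$ and $\nu=N+2$. The symbol $\E$ denotes expectation, and separately introduced random variables are independent. Randomness only describes averages; all inputs are deterministic. Positive constants $C,c$ may change from line to line.

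\section{Preliminaries}\label{s2}
Let $\Omega\subset\R^N$ be a bounded domain with smooth boundary, and let
\[
\A\xi=\varrho^{-1}\operatorname{div}(\varrho Z\nabla\xi),
\]
where $\varrho>0$ and the symmetric positive definite matrix $Z$ are smooth on $\bar\Omega$. Each component of $\partial\Omega$ carries either the Dirichlet condition $\xi=0$ or a Robin condition $\mathbf n\cdot Z\nabla\xi+\kappa_0\xi=0$ with smooth $\kappa_0$, possibly zero. For $N=1$, the choice $Z=z_2$, $\varrho=\exp\int z_1/z_2$ gives the operator $z_1\xi'+(z_2\xi')'$ of \cite{SZWZ}.

The operator $\A$ is self-adjoint in $L^2=L^2(\Omega,\varrho\,dp)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\to-\infty$ and orthonormal eigenfunctions $\phi_j$. Let $S(t)$ be its semigroup and $(S*g)(t)=\int_0^tS(t-s)g(s)\,ds$. Let $X$ be the space of continuous functions on $\bar\Omega$ that vanish on the Dirichlet components.

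\begin{lemma}[see \cite{Lun,LSU}]\label{l1}
The semigroup has a kernel that is smooth on $\bar\Omega\times\bar\Omega\times(0,\infty)$. For $x\in X$, $S(t)x\to x$ uniformly as $t\to0$. For $0<t\le T$ and $j=0,1,2$, the operator $\A^jS(t)$ has norm at most $Ct^{-j}$ on $L^2$ and on $L^\infty$. Moreover,
\[
\|S(t)x\|\le Ct^{-N/(2\nu)}\|x\|_{L^\nu},\qquad
\|S*g\|+\|S*g\|_{L^\nu(0,T;W^{2,\nu})}\le C\|g\|_{L^\nu(Q_T)}.
\]
\end{lemma}

In particular, the maps $t\mapsto(S*g)(t)\in C(\bar\Omega)$ with $\|g\|\le1$ are equicontinuous. If $g_n\to0$ weak* in $L^\infty(Q_T)$, then $S*g_n$ is bounded and tends to zero at every point. We let $C_0$ bound $S(t)$ on $L^\infty$ for $t\le1$.

\begin{lemma}[see \cite{Fat}]\label{l2}
Let $\B\subset L^2$ be a finite-dimensional space such that no eigenfunction of $\A$ is orthogonal to $\B$. Fix $\gamma\in\R$, $T>0$ and $\zeta(0)\in L^2$. Then the states $\zeta(T)$ of $\dot\zeta=\A\zeta+\gamma\zeta+w(t)$, with $w$ piecewise constant and $\B$-valued, are dense in $L^2$.
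\end{lemma}

For $x\in C^1(\bar\Omega)$, let $\Gamma_M(x)$ be the set of $q\in\Omega$ such that
\[
|x(p)-x(q)-\nabla x(q)\cdot(p-q)|\le M|p-q|^2\quad\text{for all }p\in\Omega.
\]
Such sets are familiar from elliptic regularity theory \cite{CC}.

\begin{lemma}\label{l3}
If $x\in W^{2,\nu}(\Omega)$, then $\|x\|_{C^1}\le C\|x\|_{W^{2,\nu}}$ and $|\Omega\setminus\Gamma_M(x)|\le CM^{-\nu}\|x\|_{W^{2,\nu}}^\nu$.
\end{lemma}
\begin{IEEEproof}
Extend $x$ to $\R^N$. Since $\nu>N$, Morrey's inequality gives the first estimate. It also bounds the Taylor remainder at $q$ by $C|p-q|^2(\mathcal M|D^2x|^\nu(q))^{1/\nu}$, where $\mathcal M$ is the Hardy--Littlewood maximal operator. The weak $(1,1)$ inequality gives the second estimate.
\end{IEEEproof}

A \emph{field} is a measurable function $G(t,p,s)$ that is bounded and Lipschitz in $s$ on bounded sets of $s$, uniformly in $(t,p)$. For bounded $z$, the equation $\xi=z+S*G(\xi)$ has a unique local solution, which continues as long as it stays bounded. All solutions below are understood in this sense.

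\begin{lemma}\label{l4}
Let $\xi=z+S*G(\xi)$ on $[0,T]$, with $\|\xi\|\le K$. Let $\tilde G$ be a field, let $\|\tilde z-z\|\le K$, and put
\[
\Delta=\|\tilde z-z\|_{L^\nu(Q_T)}+\sup_{|s|\le2K+1}|\tilde G-G|.
\]
There is $C$, depending only on $\A$, $T$ and the Lipschitz constant of $G$ for $|s|\le2K+1$, with the following property. If $C\Delta<1$, then the solution of $\tilde\xi=\tilde z+S*\tilde G(\tilde\xi)$ exists on $[0,T]$, and $\|(\tilde\xi-\tilde z)-(\xi-z)\|\le C\Delta$.
\end{lemma}
\begin{IEEEproof}
The function $e=(\tilde\xi-\tilde z)-(\xi-z)$ is continuous, and $e(0)=0$. As long as $\|e(t)\|\le1$, Lemma \ref{l1} gives $\|e(t)\|\le C\Delta+C\int_0^t\|e(s)\|ds$. Apply Gronwall's inequality.
\end{IEEEproof}

We often use the following consequence. Suppose that a solution exists on $[0,T]$, and keep its input fixed. Approximate its initial state weak* in $L^\infty$ by a sequence, and its nonlinearity locally uniformly. Then the perturbed solutions eventually exist on $[0,T]$, are uniformly bounded, and converge uniformly on $\bar\Omega\times[t_0,T]$ for each $t_0>0$.

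\section{Problem Formulation}\label{s3}
\subsection{Description of PDE System}
Consider
\begin{equation}\label{sys}
\frac{\partial\xi}{\partial t}=\A\xi+f(\xi)+b_2(p)u(t)+b_1(p)d(t),\qquad \xi(0)=\xi_0,
\end{equation}
where $f:\R\to\R$ is locally Lipschitz, $u(t)\in\R^{n_u}$ is the input, and $d(t)\in\R^{n_d}$ is a disturbance. The row vectors $b_1,b_2$ have entries in $L^\infty(\Omega)$. Let $\B$ be the span of the entries of $b_2$.

\begin{assumption}\label{a1}
$\B$ contains the constant $1$ and the components of a smooth embedding $\beta$ of $\bar\Omega$ into the unit sphere of a Euclidean space.
\end{assumption}

By inverse stereographic projection, this holds for the $N+2$ profiles
\begin{equation}\label{prof}
1,\qquad \frac1{1+|p|^2},\qquad \frac{p_i}{1+|p|^2}\quad(1\le i\le N).
\end{equation}
On an interval it also holds for $1,\cos\omega p,\sin\omega p$ with $0<\omega|\Omega|<2\pi$.

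\begin{assumption}\label{a2}
No eigenfunction of $\A$ is orthogonal to $\B$ in $L^2$.
\end{assumption}

There are two objectives.
\begin{itemize}
\item \emph{Approximate controllability.} Let $d=0$. For all $\xi_0\in L^\infty$, $\xi_1\in X$, $T>0$ and $\varepsilon>0$, find a piecewise constant input such that the solution exists on $[0,T]$ and $\|\xi(T)-\xi_1\|<\varepsilon$.
\item \emph{Semi-global stabilization.} Given a ball of initial states, find an event-triggered output feedback that gives exponential stability and attenuates small disturbances.
\end{itemize}
Until Section \ref{s5}, we take $d=0$, and Assumption \ref{a1} is in force.

\subsection{Reachable Sets and Fast Directions}
This subsection and the next adapt the saturation and convexification arguments of \cite{JK,AS,GHM} to bounded states that need not satisfy the boundary conditions.

For $x\in L^\infty$ and $T\ge0$, let $\Rc_T(x)$ be the set of weak* limits of sequences $\xi_n(t_n)$. Here $t_n>0$, $t_n\to T$, and $\xi_n$ solves (\ref{sys}) from $x$ with a piecewise constant input.

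\begin{lemma}\label{l5}
(a) If $x'\in\Rc_T(x)$ and $x''\in\Rc_{T'}(x')$, then $x''\in\Rc_{T+T'}(x)$.

(b) If $x_k\in\Rc_{T_k}(x)$, $T_k\to T$ and $x_k\to x'$ weak*, then $x'\in\Rc_T(x)$.

(c) If $\Rc_0(x)=L^\infty$ for all $x$, then (\ref{sys}) is approximately controllable.
\end{lemma}
\begin{IEEEproof}
(a) By Lemma \ref{l4}, a state reached from $x'$ at time $t>0$ is a uniform limit of states reached from $x$ at times tending to $T+t$. Take a diagonal sequence.

(b) Let $\Phi_t$ be the flow with zero input. For small $\tau>0$, $\Phi_\tau x_k\to\Phi_\tau x'$ uniformly. As in (a), $\Phi_\tau x'$ is therefore a uniform limit of states reached from $x$ at times tending to $T+\tau$. Also $\Phi_\tau x'\to x'$ weak* as $\tau\to0$. Take a diagonal sequence again.

(c) Choose $\tau\in(0,T)$ with $\|\Phi_t\xi_1-\xi_1\|<\varepsilon/2$ for $t\le2\tau$. Since $\xi_1\in\Rc_0(\Phi_t\xi_1)$, we have $\xi_1\in\Rc_t(\xi_1)$ for $t\le\tau$. By (a), $\xi_1\in\Rc_{T-\tau}(\xi_0)$. Continue the corresponding solutions with zero input until time $T$. Their final states converge uniformly to $\Phi_\tau\xi_1$.
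\end{IEEEproof}

Define the sets of one-sided and two-sided fast directions by
\[
\W=\{w\in L^\infty:\ x+w\in\Rc_0(x)\text{ for all }x\in L^\infty\},\qquad
\V=\{w:\ \R w\subset\W\}.
\]
By Lemma \ref{l5}, both sets are closed under addition and under weak* limits of sequences, and $\V$ is a linear space. For $w\in L^\infty$ and small $\tau$, the solution of $\dot\xi=\A\xi+f(\xi)+w/\tau$ from $x$ satisfies
\begin{equation}\label{kick}
\xi(\tau)=S(\tau)x+\frac1\tau\int_0^\tau S(t)w\,dt+O(\tau)\longrightarrow x+w\quad\text{weak* as }\tau\to0.
\end{equation}
Hence $\B\subset\V$.

\subsection{Dithered System}
A \emph{dither} is a random element $V$ of $\V$ with finitely many values and $\E V=0$. Let $\G$ be the set of time-independent fields that are limits, uniformly for $p\in\Omega$ and bounded $s$, of fields
\begin{equation}\label{mix}
\E f(s+V(p))+w(p),\qquad V\text{ a dither},\quad w\in\B.
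\end{equation}
The set $\G$ is convex, contains $f$, and is invariant under addition of elements of $\B$. It also contains (\ref{mix}) for any bounded mean-zero $V$ in a finite-dimensional subspace of $\V$. To see this, replace $V$ by its conditional expectations on fine finite partitions.

\begin{lemma}\label{l6}
Let $\xi$ be a bounded solution of $\dot\xi=\A\xi+G(t,p,\xi)$ on $[0,T]$, where $t\mapsto G(t,\cdot,\cdot)\in\G$ is piecewise constant. Then $\xi(T)\in\Rc_T(\xi(0))$.
\end{lemma}
\begin{IEEEproof}
By Lemmas \ref{l4} and \ref{l5}, it suffices to treat one field (\ref{mix}). Let $V$ take the value $V_j$ with probability $\pi_j$. Divide $[0,T]$ into $n$ periods of length $\tau=T/n$. In each period, let $V^n(t)$ equal $V_1,V_2,\dots$ in turn, for times $\pi_1\tau,\pi_2\tau,\dots$. We regard each period as starting with a jump from $0$ and ending with a jump to $0$, so $V^n(T)=0$. Denote the jumps by $J_i$ and their times by $t_i$, and set
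\[
H_n(t)=\sum_{t_i\le t}S(t-t_i)J_i-V^n(t).
\]

Within one period, $\sum J_i=0$ and $\sum t_iJ_i=-\tau\E V=0$. By Taylor's formula and Lemma \ref{l1}, a period that ended at least $k\tau$ before $t$, with $k\ge1$, contributes at most $Ck^{-2}\max_j\|V_j\|$ to $H_n(t)$. At most two other periods contribute. Thus $\|H_n(t)\|\le C\max_j\|V_j\|$, uniformly in $n$, and the same estimate holds in $L^2$.

If all $V_j$ lie in the domain of $\A$, then $H_n=S*\A V^n$. This tends to zero in $L^2$ at each time, because $V^n$ has zero mean on each period. Approximating $V_j$ by $S(\varepsilon)V_j$ and using the $L^2$ estimate, we get the same convergence in general.

Let $z=S(t)\xi(0)+S*w$. Consider the trajectory that follows (\ref{sys}) with $b_2u=w$ and jumps by $J_i$ at $t_i$. Written as $\eta_n+V^n$, it solves
\[
\eta_n=z+H_n+S*f(\eta_n+V^n).
\]
On the other hand,
\[
\xi=z+r_n+S*f(\xi+V^n),\qquad r_n=S*[\E f(\xi+V)-f(\xi+V^n)].
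\]
The bracket tends to zero weak* in $L^\infty(Q_T)$, so $r_n$ is bounded and tends to zero pointwise. Apply Lemma \ref{l4} with the field $f(s+V^n)$. For large $n$, $\eta_n$ exists on $[0,T]$, and $\eta_n(T)\to\xi(T)$ weak*. Since $J_i\in\V$, Lemma \ref{l5}(a) gives $\eta_n(T)\in\Rc_T(\xi(0))$. Lemma \ref{l5}(b) finishes the proof.
\end{IEEEproof}

\section{Controllability Analysis}\label{s4}
\subsection{Classification of Nonlinearities}
Fix a symmetric random variable $v_0$ with a smooth density supported in $[-1,1]$, and let $f_0(s)=\E f(s+v_0)$. Let $\Xi$ be a standard Gaussian variable. The next lemma shows that Gaussian averaging gives a function of polynomial growth either a leading term or a linear limit.

\begin{lemma}\label{l7}
Let $\varphi$ be continuous and polynomially bounded. For $t\ge1$, put
\[
\varphi_t(s)=\E\varphi(s+\sqrt t\,\Xi),\qquad c_i(t)=\varphi_t^{(i)}(0)/i!,\qquad\rho=t^{2/5}.
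\]
Let $\chi=1+|c_1|$. If $\varphi$ is monotone and nonconstant, the choice $\chi=|c_1|$ is also allowed. Then one of the following holds.

(i) There are a polynomial $P$ of degree at least two, a sequence $t\to\infty$, and numbers $a(t)$ with $a/\chi\to\infty$, such that along this sequence
\begin{equation}\label{blow}
a^{-1}[\varphi_t(s+\rho r)-c_0-c_1\rho r]\to P(r)\quad\text{locally uniformly in }(s,r).
\end{equation}

(ii) As $t\to\infty$, $c_1$ has a finite limit $\gamma$, $c_0=O(t^{1/5})$, and $\varphi_t(s)-c_0\to\gamma s$ locally uniformly. If $\chi=|c_1|$, then $\gamma\ne0$.
\end{lemma}
\begin{IEEEproof}
Let $|\varphi(s)|\le C(1+|s|)^k$ with $k\in\mathbb N$, and put $j=5k+10$. Differentiating the Gaussian density gives $|\varphi_t^{(j)}(s)|\le Ct^{(k-j)/2}$ for $|s|\le\sqrt t$. Since $t^{(k-j)/2}\rho^j=t^{-1}$, for each fixed $M$ we have
\begin{equation}\label{tay}
\varphi_t(s)=\sum_{i<j}c_is^i+O(t^{-1}),\qquad |s|\le M\rho.
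\end{equation}
Both choices of $\chi$ satisfy $\chi\ge ct^{-1/2}$. Indeed, for monotone $\varphi$, $c_1$ is the integral of the Gaussian density against the nonzero one-signed measure $d\varphi$. Put $a=\max_{2\le i<j}|c_i|\rho^i$.

Suppose that $a/\chi\to\infty$ along a sequence. Along a subsequence, $P_t(r)=a^{-1}\sum_{2\le i<j}c_i\rho^ir^i$ converges to a nonzero polynomial $P$ with no affine part. By (\ref{tay}), the left side of (\ref{blow}) equals $c_1s/a+P_t(r+s/\rho)+O(1/(ta))$. This gives (i).

Otherwise $a\le C\chi$ for all $t\ge1$. The heat equation $\partial_t\varphi_t=\varphi_t''/2$ gives $\dot c_0=c_2$ and $\dot c_1=3c_3$. Hence $|\dot\chi|\le|\dot c_1|\le Ct^{-6/5}\chi$ almost everywhere. Since $t^{-6/5}$ is integrable, $\log\chi$ and $c_1$ have finite limits. Thus $c_i=O(\rho^{-i})$ for $2\le i<j$, and $\dot c_0=O(t^{-4/5})$. Together with (\ref{tay}), this gives (ii).
\end{IEEEproof}

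\begin{proposition}\label{p1}
Every locally Lipschitz $f$ has at least one of the following properties.
\begin{itemize}
\item[(L)] $\gamma s\in\G$ for some $\gamma\in\R$.
\item[(S)] $f(s)+\lambda s\in\G$ for every $\lambda\in\R$.
\item[(Q)] There is a polynomial $P$ of degree at least two such that $f(s)+\lambda\E P(V(p))\in\G$ for every $\lambda>0$ and every dither $V$.
\item[(E)] There are signs $\sigma,\sigma'\in\{-1,1\}$ with the following property. For every $K\ge1$, there are $r\ge K$, a bounded real random variable $v$, a constant $c_*\in\R$, and a nondecreasing function $g$ on $[0,3r]$, such that $\Psi(s)=\sigma\E f(\sigma's+v)+c_*$ satisfies
\begin{equation}\label{E}
g\le\Psi\le2g\ \text{ on }[0,3r],\qquad g(0)\ge r+\E|v|,\qquad g(2r)\ge Kg(r).
\end{equation}
\end{itemize}
If $|f(s)/s|\to\infty$ as $|s|\to\infty$, then (Q) or (E) holds.
\end{proposition}
\begin{IEEEproof}
In verifying (E), we may let the signs depend on $K$, since one pair of signs then works for arbitrarily large $K$.

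\emph{Case 1: For some bounded mean-zero real random variable $v_1$, the function $F(s)=\E f(s+v_1)$ is such that $F(s)/(1+s^2)$ is bounded above or bounded below on each half-line.}

For each $\sigma'$, choose $\sigma$ and $C$ so that the integrand in
\[
I(s)=\int_0^s[\sigma F(\sigma't)+C(1+t^2)]\,dt,\qquad s\ge0,
\]
is nonnegative. Suppose first that $I$ is not polynomially bounded for one choice of $\sigma'$. Then $\tilde I(s)=I(s)+s^4$ has an unbounded ratio $\tilde I(6r)/\tilde I(5r)$ as $r\to\infty$. Let $v_2$ be uniform on $[0,4r]$, and put
\[
v=v_1+\sigma'v_2,\qquad g(s)=\frac{I(s+4r)+r^4}{4r},\qquad c_*=\frac{I(4r)+\frac32r^4}{4r}.
\]
For $0\le s\le3r$,
\[
4r(\Psi(s)-g(s))=I(4r)-I(s)+\tfrac12r^4+O(r^3).
\]
For large $r$, this lies between $0$ and $4rg(s)$, and $g(0)\ge r^3/4\ge r+\E|v|$. Also $g(2r)/g(r)\ge6^{-4}\tilde I(6r)/\tilde I(5r)$. Hence (E) holds.

Otherwise $\int_{-s}^s|F|$ is polynomially bounded, and so is $\varphi(s)=\E F(s+v_0)$. Truncating $\Xi$ symmetrically shows that $\E\varphi_t(s+\rho V)-c_0\in\G$ for every dither $V$. Apply Lemma \ref{l7} with $\chi=1+|c_1|$. Alternative (ii) gives (L). In alternative (i), $a\to\infty$, and the convex combinations
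\[
(1-\lambda/a)f(s)+(\lambda/a)[\E\varphi_t(s+\rho V)-c_0]
\]
converge to $f(s)+\lambda\E P(V)$, because $\E V=0$. This gives (Q).

If $|f(s)/s|\to\infty$, then $f$ has constant sign near each end of $\R$, so Case 1 applies with $v_1=0$. Alternative (ii) is then impossible. If the two signs agree, $|c_0|\ge c\sqrt t$ for large $t$. If they differ, $|c_1|=t^{-1/2}|\E[\Xi\varphi(\sqrt t\,\Xi)]|\to\infty$. This proves the last assertion.

\emph{Case 2: Case 1 does not hold.}

Fix a sign $\sigma$ and an integer $n\ge1$. As $v$ ranges over real random variables with finitely many values, the functions
\[
s\mapsto\sigma\E f_0'(s+v)-n(1+\E|v|)
\]
form a convex subset of $C[-n,n]$. Suppose that none of them is strictly positive. Separation from the open cone of strictly positive functions gives a probability measure on $[-n,n]$ against which all of them have nonpositive integral. If $\tilde v$ has this law, then
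\[
\sigma\E f_0'(s+\tilde v)\le n(1+|s|)\quad\text{for all }s\in\R.
\]
Integration shows that Case 1 holds with $v_1=v_0+\tilde v-\E\tilde v$, a contradiction.

Adding $v_0$ to a suitable $v$, we therefore obtain bounded random variables $v^{(n)}$ such that $F_n(s)=\E f(s+v^{(n)})$ satisfies
\[
\sigma F_n'\ge\tfrac n2(1+\E|v^{(n)}|)\quad\text{on }[-n,n].
\]
For $0<r\le n$, put $M_n(r)=\sigma(F_n(r)-F_n(-r))$, so that $M_n(r)\ge nr(1+\E|v^{(n)}|)$. Along a subsequence, all the limits
\[
\Theta_j=\lim_n M_n(2^{j+1})/M_n(2^j)\in[1,\infty],\qquad j\ge0,
\]
exist.

Suppose that $\limsup_j\Theta_j=\infty$. Take $r=2^j$, a large $n\ge3r$, and
\[
g(s)=\sigma\sigma'[F_n(\sigma's)-F_n(0)]+M_n(r).
\]
This function is increasing on $[0,3r]$, with $g(0)\ge r+\E|v^{(n)}|$ and $g(r)\le2M_n(r)$. For one choice of $\sigma'$ we have $g(2r)\ge M_n(2r)/2$. Hence (E) holds with $\Psi=g$ and the signs $\sigma\sigma',\sigma'$.

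Otherwise the $\Theta_j$ are bounded for $j\ge j_0$. Let $\mathcal K$ be the set of locally uniform limits of sequences
\[
a_k^{-1}\E f(s+\hat v_k)+e_k,
\]
where $\hat v_k$ is a bounded real random variable, $a_k>0$, $e_k\in\R$, and $(1+\E|\hat v_k|)/a_k\to0$. The set $\mathcal K$ is closed under locally uniform limits, positive multiples, addition of constants, and averaging over bounded shifts. Moreover,
\begin{equation}\label{cone}
f(s)+\E\psi(s+V(p))\in\G\quad\text{for every smooth }\psi\in\mathcal K\text{ and every dither }V.
\end{equation}
To see this, use the shift $\hat v_k+V$ with probability $1/a_k$, and the constant shift $-\E\hat v_k/(a_k-1)$ otherwise. The mean is zero, and the constant shift tends to zero.

By Helly's theorem, a subsequence of $(F_n-F_n(0))/M_n(2^{j_0})$ converges pointwise, and locally boundedly, to a monotone function. The limit is polynomially bounded because the $\Theta_j$, $j\ge j_0$, are bounded. Its increment over $[-2^{j_0},2^{j_0}]$ equals $\sigma$. Averaging over $v_0$ makes the convergence locally uniform. We obtain a nonconstant, polynomially bounded $\varphi\in\mathcal K$ with $\sigma\varphi$ nondecreasing. Truncation of $\Xi$ gives $\varphi_t\in\mathcal K$.

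Apply Lemma \ref{l7} with $\chi=|c_1|$. In alternative (i), use (\ref{cone}) with $\psi=\lambda(\varphi_t-c_0)/a$ and pass to the limit to get (Q). In alternative (ii), $\sigma\gamma>0$, and so $\sigma s\in\mathcal K$. If neither (E) nor (Q) holds, this conclusion is reached for both signs $\sigma$. Then (\ref{cone}) gives (S).
\end{IEEEproof}

\subsection{Approximate Controllability of PDE Systems}
Under (E), a tall input profile with its peak at a point creates a source concentrated near that point. Such sources can be combined to produce any increment of the state.

\begin{proposition}\label{p2}
If (E) holds, then $\V=L^\infty$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app}.
\end{IEEEproof}

\begin{theorem}\label{t1}
Let Assumption \ref{a1} hold. The following statements are equivalent.
\begin{enumerate}
\item System (\ref{sys}) is approximately controllable for every locally Lipschitz $f$.
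\item It is approximately controllable for $f=0$.
\item Assumption \ref{a2} holds.
\end{enumerate}
If $f$ is locally Lipschitz and $|f(s)/s|\to\infty$ as $|s|\to\infty$, then Assumption \ref{a1} alone implies approximate controllability.
\end{theorem}
\begin{IEEEproof}
Clearly 1) implies 2). For $f=0$, the input does not affect the component of the state along an eigenfunction orthogonal to $\B$. So 2) implies 3).

We show that $\Rc_0(x)=L^\infty$ for all $x$ under each alternative of Proposition \ref{p1}, using Assumption \ref{a2} only for (L) and (S). By Lemma \ref{l5}(c), this proves the remaining claims. Alternative (E) is covered by Proposition \ref{p2}.

\emph{Alternative (Q).} Lemma \ref{l6} and (\ref{kick}) give $\lambda\E P(V)\in\W$ for all $\lambda>0$ and all dithers $V$. Choose $a\in\R$ with $P''(a)\ne0$, and let $\sigma$ be the sign of $P''(a)$. For $w\in\V$, let $V$ equal $a\pm\varepsilon w$ with probability $1/4$ each, and $-a$ with probability $1/2$. Then
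\[
\E P(V)=\tfrac12[P(a)+P(-a)]+\tfrac14\varepsilon^2P''(a)w^2+O(\varepsilon^4).
\]
Constants belong to $\V$. Taking $\lambda=4/(\varepsilon^2|P''(a)|)$ and letting $\varepsilon\to0$ yields
\begin{equation}\label{sq}
\sigma w^2\in\W\quad\text{for every }w\in\V.
\end{equation}
Suppose that $w_1,\dots,w_k\in\V$ and $\sum_iw_i^2=1$. The identity $-\sigma w_i^2=\sigma\sum_{j\ne i}w_j^2-\sigma$ and (\ref{sq}), applied to scalar multiples, show that $w_i^2\in\V$. Then
\[
\pm2\sigma w_iw_j=\sigma(w_i\pm w_j)^2-\sigma w_i^2-\sigma w_j^2
\]
shows that $w_iw_j\in\V$. Since $\sum_{i,j}(w_iw_j)^2=1$, this step can be repeated. Starting from the components of $(1,\beta)/\sqrt2$, we find that $\V$ contains all polynomials in $\beta$. By the Stone--Weierstrass theorem, used for saturation also in \cite{BDP}, it contains $C(\bar\Omega)$. Taking weak* limits gives $\V=L^\infty$.

\emph{Alternatives (L) and (S).} We claim that, for some $\gamma\in\R$, every solution of
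\begin{equation}\label{lin}
\dot\zeta=\A\zeta+\gamma\zeta+b_2u,\qquad\zeta(0)=x,
\end{equation}
with piecewise constant $u$ satisfies $\zeta(T)\in\Rc_T(x)$. Under (L), this is Lemma \ref{l6}.

Under (S), fix $\alpha\in\R$ and use the field $f(s)+\alpha s/\tau$ on $[0,\tau]$. The final state is $e^\alpha S(\tau)x+O(\tau)$, so $e^\alpha x\in\Rc_0(x)$ for all $x$. Put $\gamma=f_0'(0)$. Let $\zeta_\varepsilon$ solve (\ref{lin}) with $\gamma s$ replaced by $[f_0(\varepsilon s)-f_0(0)]/\varepsilon$. By Lemma \ref{l4}, $\zeta_\varepsilon\to\zeta$ uniformly as $\varepsilon\to0$. The function $\varepsilon\zeta_\varepsilon$ solves the equation with field $f_0-f_0(0)+\varepsilon b_2u\in\G$. The chain
\[
x\ \to\ \varepsilon x\ \to\ \varepsilon\zeta_\varepsilon(T)\ \to\ \zeta_\varepsilon(T)
\]
and Lemmas \ref{l5} and \ref{l6} prove the claim.

Now let $x'\in L^\infty$. By Lemma \ref{l2}, solutions of (\ref{lin}) approach $x'$ in $L^2$ at any given time $\tau>0$. After a further time $\tau$ with zero input, they approach $e^{\gamma\tau}S(\tau)x'$ uniformly. Thus $e^{\gamma\tau}S(\tau)x'\in\Rc_{2\tau}(x)$. Letting $\tau\to0$ gives $x'\in\Rc_0(x)$.
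\end{IEEEproof}

\begin{corollary}\label{c1}
Let $\Omega$ be an interval. For all but countably many $\omega\in(0,2\pi/|\Omega|)$, the actuators $1,\cos\omega p,\sin\omega p$ make (\ref{sys}) approximately controllable for every locally Lipschitz $f$. In dimension $N$, if all eigenvalues of $\A$ have multiplicity at most $m_0$, then $N+2+m_0$ fixed actuators have this property.
\end{corollary}
\begin{IEEEproof}
On an interval the eigenvalues are simple. Each function $\omega\mapsto\int_\Omega e^{i\omega p}\phi_j\varrho\,dp$ is entire and not identically zero. Assumption \ref{a2} holds outside the countable union of their zero sets.

In general, let $\phi_{k,i}$, $1\le i\le m_0$, list an orthonormal basis of the $k$th eigenspace, padded with zeros. Add to (\ref{prof}) the $m_0$ profiles $\sum_k2^{-k}(1+\|\phi_{k,i}\|)^{-1}\phi_{k,i}$.
\end{IEEEproof}

\begin{remark}
For a result that covers every $f$, the actuators must act throughout the domain. If they all vanish on a ball, there are reaction terms and initial states for which no input prevents blow-up \cite{FZ}. We do not claim that the numbers of actuators in Corollary \ref{c1} are minimal.
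\end{remark}

\section{Switching Event-Triggered Control Design}\label{s5}
\subsection{Sensors and Galerkin/NN Model}
Let $L:(0,\infty)\to(0,\infty)$ be any nondecreasing function. The unknown $f$ belongs to the class
\[
\mathcal F_L=\{f:\ f(0)=0,\ f\text{ is }L(r)\text{-Lipschitz on }[-r,r]\text{ for all }r>0\}.
\]
Every locally Lipschitz $f$ with $f(0)=0$ lies in such a class. The output is $y=(\ell_1\xi,\dots,\ell_{n_y}\xi)$, where $\ell_1,\ell_2,\dots$ is a finite or infinite list of bounded linear functionals on $C(\bar\Omega)$.

\begin{assumption}\label{a3}
Let $w$ be a bounded solution of $\dot w=\A w+a(p,t)w$ on $[t',t'']$, with $a$ bounded and $t'<t''$. If $\ell_iw(t)=0$ for all $i$ and all $t\in(t',t'']$, then $w(t'')=0$.
\end{assumption}

This clearly holds for the modal sensors $\ell_iw=\int_\Omega w\phi_i\varrho\,dp$. On an interval with a Neumann or Robin endpoint $\alpha$, it holds for the \emph{single} sensor $\ell_1w=w(\alpha)$. Indeed, both Cauchy data of $w$ then vanish at $\alpha$, so $w$ extends by zero across $\alpha$. By parabolic unique continuation \cite{SS}, a solution that vanishes on a subinterval during a time interval vanishes everywhere during that time.

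The output is transmitted according to the switching rule of \cite{SF16,SZWZ}:
\begin{equation}\label{trig}
t_0=0,\qquad t_{k+1}=\min\{t\ge t_k+h:\ |y(t)-y(t_k)|^2\ge\epsilon|y(t)|^2\},
\end{equation}
with $\min\emptyset=\infty$. The controller knows only the held signal $\bar y(t)=y(t_k)$, $t\in[t_k,t_{k+1})$.

Fix a radius $R>0$. The design data are numbers $\tau\in(0,1)$ and $K,\kappa>0$, a finite subset $\mathcal X$ of the unit ball of $L^\infty$, and a finite set $\mathcal U$ of piecewise constant inputs on $[0,1]$ that vanish on $[0,\tau)$. The NN model is a locally Lipschitz function $f_{nn}$ with a relative error bound, as in \cite{SZWZ}:
\begin{equation}\label{nn}
|f_{nn}(s)-f(s)|\le\delta|s|\qquad\text{for }|s|\le(K+2)R.
\end{equation}

\begin{remark}
If $f$ has one-sided derivatives at $0$, then (\ref{nn}) is attainable for every $\delta>0$ by a three-layer ReLU network with biases. Such a network represents the piecewise linear interpolant of $f$ on a fine grid containing $0$. We take (\ref{nn}) as a hypothesis and do not analyze training.
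\end{remark}

The \emph{scales} are the numbers $\varsigma=2^{-j}R$, $j=0,1,\dots$. Put $f_\varsigma(s)=f(\varsigma s)/\varsigma$ and $\hat f_\varsigma(s)=f_{nn}(\varsigma\operatorname{sat}s)/\varsigma$, where $\operatorname{sat}$ clips to $[-K-2,K+2]$. Let $P_m$ be the orthogonal projection onto the first $m$ eigenfunctions. For a scale $\varsigma$, a state $\hat x\in\mathcal X$ and an input $\hat u\in\mathcal U$, solve the Galerkin system
\[
\dot\zeta=\A\zeta+P_m[\hat f_\varsigma(\zeta)+b_2\hat u],\qquad\zeta(0)=P_m\hat x,
\]
on $[0,1]$. In the spirit of postprocessed Galerkin methods \cite{GNT}, define the prediction
\[
\hat\xi=S(t)\hat x+S*[\hat f_\varsigma(\zeta)+b_2\hat u],
\]
and let $\hat y$ be its output. On $(0,\tau]$, $\hat y$ does not depend on $\hat u$.

\subsection{Stability and $H_\infty$ Performance of PDE Systems}
\begin{algorithm}[H]
\caption{Control on the cycle $[k,k+1)$, $k=0,1,\dots$}\label{alg}
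\textsc{Step 1.} Apply $u=0$ on $[k,k+\tau)$.

\textsc{Step 2.} Call $(\varsigma,\hat x)$ consistent if $|\bar y(k+t)/\varsigma-\hat y(t)|\le3\kappa$ for all $t\in[\tau/2,\tau]$. Select a consistent pair with the least scale. If there is no such pair, keep $u=0$ for the rest of the cycle.

\textsc{Step 3.} For the selected pair, choose $\hat u\in\mathcal U$ with $\|\hat\xi\|\le K+1$ on $[0,1]$ and $\|\hat\xi(1)\|\le1/8$. Apply $u(k+t)=\varsigma\hat u(t)$ for $t\in[\tau,1)$.

Ties are broken by a fixed ordering.
\end{algorithm}

The predicted outputs are uniformly bounded. Hence Step 2 involves only finitely many scales, unless $\bar y$ vanishes on the whole window. The passage from open-loop controllability to sampled feedback follows a classical idea; see \cite{CLSS}.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $L$ and $R>0$ be given. There are a finite $n_y$, design data, and positive constants $h^*,\epsilon^*,\delta,m^*,D_1,C$ with the following property. Let $f\in\mathcal F_L$, let $f_{nn}$ satisfy (\ref{nn}), and let $0<h\le h^*$, $0\le\epsilon\le\epsilon^*$, $m\ge m^*$. For every $\xi_0\in X$ with $\|\xi_0\|\le R$ and every measurable $d$ with $|d(t)|\le D_1$, the closed loop formed by (\ref{sys}), (\ref{trig}) and Algorithm \ref{alg} has a global solution, and
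\begin{equation}\label{iss}
\|\xi(t)\|+|u(t)|\le C\Big(2^{-t}\|\xi_0\|+\int_0^t2^{-(t-s)}|d(s)|\,ds\Big).
\end{equation}
In particular, these solutions are uniformly ultimately bounded, and they decay exponentially if $d=0$. There is also $\gamma<\infty$ such that $\int_0^T|y|^2dt\le\gamma^2\int_0^T|d|^2dt$ for all $T$ when $\xi_0=0$. Both the transmissions and the input switchings have a positive dwell time.
\end{theorem}
\begin{IEEEproof}
\emph{Choice of inputs.} Let $\mathcal F$ be the class defined by the function $r\mapsto L(Rr)$. It contains every $f_\varsigma$ and is compact for locally uniform convergence. Let $\mathfrak B$ be the unit ball of $L^\infty$, which is compact and metrizable in the weak* topology. For $(\varphi,x)\in\mathcal F\times\mathfrak B$, the \emph{free solution} is the solution from $x$ with nonlinearity $\varphi$ and $u=d=0$. Choose $\tau$ so that all free solutions are bounded by $C_0+1$ on $[0,\tau]$. By Lemma \ref{l4}, they depend continuously on $(\varphi,x)$ as elements of $C(\bar\Omega\times[\tau/4,\tau])$.

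For each $(\varphi,x)$, Theorem \ref{t1} gives an input that vanishes on $[0,\tau)$ and achieves $\|\xi(1)\|<1/16$. By Lemma \ref{l4}, it works in a neighborhood of $(\varphi,x)$, with a uniform bound on the solutions. Compactness gives a finite set $\mathcal U$ and $K\ge C_0+1$ such that, for every $(\varphi,x)$, some input in $\mathcal U$ achieves
\begin{equation}\label{lib}
\|\xi\|\le K\ \text{ on }[0,1],\qquad\|\xi(1)\|\le1/16.
\end{equation}
Lemma \ref{l4} also gives $\eta\in(0,1)$ with the following robustness property. Consider any undisturbed solution on $[\tau,1]$ with $\varphi\in\mathcal F$ that is bounded by $K+2$. Changing its state at $\tau$ by at most $\eta$, and adding a disturbance of $L^1$ norm at most $\eta$, changes the solution by at most $1/16$.

\emph{Choice of sensors and trigger.} There are $n_y$ and $\kappa>0$ such that two free solutions with the same $\varphi$ satisfy
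\begin{equation}\label{obs}
\max_{[\tau/2,\tau]}|y-y'|\le5\kappa\quad\Longrightarrow\quad\|\xi(\tau)-\xi'(\tau)\|\le\eta/2.
\end{equation}
Otherwise, compactness would give two free solutions that differ at $\tau$, although all sensors agree on $[\tau/2,\tau]$. Their difference would contradict Assumption \ref{a3}.

By uniform continuity, there is a finite set $\mathcal X\subset\mathfrak B$ such that, for each $(\varphi,x)$, some $(\varphi,\hat x)$ with $\hat x\in\mathcal X$ has the same free output on $[\tau/2,\tau]$ up to $\kappa$. Choose $\eta'\in(0,\eta]$ so that a disturbance of $L^1$ norm at most $\eta'$ changes each free solution by at most $\eta/2$, and its output by at most $\kappa/4$.

By (\ref{trig}), at each time either $\bar y(t)=y(t')$ for some $t'\in[t-h,t]$, or $|\bar y(t)-y(t)|\le\sqrt\epsilon|y(t)|$. These relations are invariant under scaling. The free outputs are bounded and equicontinuous on $[\tau/4,\tau]$. Hence, for small $h^*\le\tau/4$ and $\epsilon^*$, the held output of a solution disturbed in this way is within $\kappa$ of the free output on $[\tau/2,\tau]$.

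\emph{Choice of model accuracy.} Let $\xi^c$ be the undisturbed solution from $\hat x$ with input $\hat u$ and nonlinearity $f^c=f_\varsigma\circ\operatorname{sat}$. The functions $f^c$ are uniformly bounded and uniformly Lipschitz, and $|\hat f_\varsigma-f^c|\le(K+2)\delta$. Since
\[
\zeta-P_m\xi^c=P_mS*[\hat f_\varsigma(\zeta)-f^c(\xi^c)],
\]
Gronwall's inequality gives, for large $m$,
\[
\|\zeta-\xi^c\|_{L^2(Q_1)}\le C\delta+C\|(I-P_m)\xi^c\|_{L^2(Q_1)}\le C(\delta+|\lambda_{m+1}|^{-1/2}).
\]
Thus $\hat f_\varsigma(\zeta)-f^c(\xi^c)$ is bounded and small in $L^2(Q_1)$, hence small in $L^\nu(Q_1)$. By Lemma \ref{l1}, we can fix $\delta$ and $m^*$ so that $\|\hat\xi-\xi^c\|\le1/16$ and the two outputs differ by at most $\kappa$.

By (\ref{lib}), Step 3 always finds an input. For any input that it accepts, $\|\xi^c\|\le K+2$ and $\|\xi^c(1)\|\le3/16$. Clipping is then inactive, so $\xi^c$ is a solution with nonlinearity $f_\varsigma$.

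\emph{One cycle.} Put $D_1=\eta'R$ and
\[
e_k=\max\{\|\xi(k)\|,\ \|d\|_{L^1(k,k+1)}/\eta'\}.
\]
Suppose that $e_k\le R$, and let $\varsigma_0\ge e_k$ be a scale. The function $\xi(k+\cdot)/\varsigma_0$ starts in $\mathfrak B$, has nonlinearity $f_{\varsigma_0}$, and has a disturbance of $L^1$ norm at most $\eta'$. The held signal, the finite set $\mathcal X$ and the model each contribute an error of at most $\kappa$. So $\varsigma_0$ belongs to a consistent pair.

If Step 2 selects $(\varsigma,\hat x)$, then $\varsigma\le\varsigma_0$, and we put $\xi'=(\varsigma/\varsigma_0)\xi^c$. Otherwise arbitrarily small scales are consistent. Then $\bar y=0$ on the window, and we put $\xi'=0$. In both cases, $\xi'$ is an undisturbed solution from $\mathfrak B$, with nonlinearity $f_{\varsigma_0}$ and input $u(k+\cdot)/\varsigma_0$. It satisfies $\|\xi'\|\le K+2$ and $\|\xi'(1)\|\le3/16$.

On $[\tau/2,\tau]$, the output of $\xi'$ is within $4\kappa$ of $\bar y(k+\cdot)/\varsigma_0$. It is therefore within $5\kappa$ of the free output from $\xi(k)/\varsigma_0$. By (\ref{obs}) and the choice of $\eta'$, we get $\|\xi(k+\tau)/\varsigma_0-\xi'(\tau)\|\le\eta$. The robustness property now shows that the solution exists on the whole cycle, with
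\[
\|\xi(k+1)\|\le\varsigma_0/4,\qquad\|\xi(t)\|+|u(t)|\le C\varsigma_0\quad(k\le t<k+1).
\]
Take $\varsigma_0\le2e_k$, or let $\varsigma_0\to0$ if $e_k=0$. Then $\|\xi(k+1)\|\le e_k/2$, so $e_{k+1}\le R$ and the argument can be iterated. By causality, we may set $d=0$ after time $t$ when estimating $\xi(t)$ and $u(t)$. Summing the recursion gives (\ref{iss}), and Young's convolution inequality gives the $H_\infty$ bound.

Finally, transmissions are at least $h$ apart. The switching times of the input, taken modulo $1$, belong to a fixed finite set.
\end{IEEEproof}

\begin{remark}
The constants in Theorem \ref{t2} depend on $L$ and $R$, but not on the particular $f$. They come from compactness and are not explicit. The inputs may be large, and the admissible waiting time, model error and disturbance may be small. The attenuation level is finite but is not prescribed.
\end{remark}

\section{Examples}\label{s6}
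\begin{example}
The catalytic rod in \cite{SZWZ} has $\A=\partial_p^2$ on $(0,\pi)$, Dirichlet conditions, and $f(s)=1.65s+1.5s^2$. Without input, $a(t)=\frac12\int_0^\pi\xi\sin p\,dp$ satisfies $\dot a\ge0.65a+1.5a^2$ by Jensen's inequality. So the solution blows up whenever $a(0)>0$.

The two actuator profiles used in \cite{SZWZ} span $\{\cos p,\sin p\}$. Add the constant profile. Then Assumption \ref{a1} holds. Assumption \ref{a2} also holds, because
\[
\int_0^\pi\sin jp\,dp=\frac2j\quad(j\text{ odd}),\qquad
\int_0^\pi\sin jp\cos p\,dp=\frac{2j}{j^2-1}\quad(j\text{ even}).
\]
With this one extra actuator, the rod is approximately controllable. It is also stabilizable from any ball, using a finite number of modal sensors that depends on the ball. The same three actuators work if the kinetics is replaced by any locally Lipschitz function that vanishes at zero.
\end{example}

\begin{example}
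Take $f(s)=e^s-1$ or $f(s)=e^{s^2}\sin s$ on an interval with insulated ends. Three actuators from Corollary \ref{c1} and one sensor at an endpoint satisfy Assumptions \ref{a1}--\ref{a3}. Theorem \ref{t2} applies for every $R$ with this same equipment. On any smooth bounded domain in $\R^3$, the five profiles (\ref{prof}) give approximate controllability for $f(s)=s^2$, $f(s)=\sinh s$ and $f(s)=se^{s^2}$, by the last assertion of Theorem \ref{t1}.
\end{example}

\section{Conclusion}\label{s7}
Once the actuators include a constant and the coordinates of a spherical embedding, approximate controllability of the linear equation implies approximate controllability for every locally Lipschitz reaction term. Three actuators achieve this on an interval. With suitable sensors and an accurate model, they also give semi-global switching event-triggered stabilization when $f(0)=0$. The least number of actuators, quantitative bounds on the inputs, and systems of several equations remain to be studied.

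\appendices
\section{Proof of Proposition \ref{p2}}\label{app}
Replacing $\xi$ by $-\xi$ and $f(s)$ by $-f(-s)$ if necessary, we may assume that $\sigma'=1$ in (E).

\emph{Step 1: Sources at a frozen state.} We show that there is $C_1$, depending only on $\Omega$ and $\beta$, with the following property. Let $0\le D\in L^\infty$, $M\ge1$ and $\varepsilon>0$. For each $x$ with $\|x\|_{C^1}\le M$, there are $G_x\in\G$ and $\mu_x\in L^\infty$ such that
\begin{gather}
\|G_x(\cdot,x)-f(x)-\sigma\mu_x\|\le\varepsilon,\qquad0\le\mu_x\le C_1\|D\|,\label{src1}\\
\Big|\int_\Omega(\mu_x-D\mathbf 1_{\Gamma_M(x)})\psi\,dp\Big|\le\varepsilon\|\psi\|_{C^1}\quad\text{for all }\psi\in C^1(\bar\Omega).\label{src2}
\end{gather}
Moreover, the fields $G_x$ have a common Lipschitz constant for $|s|\le M$.

Put $\vartheta(p,q)=|\beta(p)-\beta(q)|^2=2-2\beta(p)\cdot\beta(q)$. Then $\vartheta(\cdot,q)\in\B$, $0\le\vartheta\le4$, and $\vartheta$ is comparable to $|p-q|^2$. The sets $\{p:\vartheta(p,q)<t\}$ and $\{p:\vartheta(p,q)\le t\}$ have measure comparable to $\min(t,1)^{N/2}$, uniformly in $q$.

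Since $\beta$ is an immersion, there is $w_q=x(q)+a_q\cdot(\beta-\beta(q))\in\B$ with the same gradient as $x$ at $q$. Here $a_q$ is continuous in $q$, and $|a_q|\le CM$. For $q\in\Gamma:=\Gamma_M(x)$, we have $|x-w_q|\le C_2M\vartheta(\cdot,q)$.

Let $J\ge1$ be an integer, and take the data of (E) for some $K\ge16C_2M$. By (\ref{E}), one of the points $A=r+ir/J$, $1\le i\le J$, satisfies
\begin{equation}\label{gap}
g(A)\ge K^{1/J}g(A-r/J).
\end{equation}
For $q\in\Gamma$, define
\[
Y_q=A+\frac rJ-w_q-\frac r8\vartheta(\cdot,q)\in\B,\qquad k_q=\Psi(x+Y_q),\qquad m_q=\int_\Omega k_q\,dp.
\]
Then $\|Y_q\|\le Cr$, and
\[
0\le A+\frac rJ-\frac r4\vartheta\le x+Y_q\le A+\frac rJ-\frac r{16}\vartheta\le3r.
\]
The function $\hat g(t)=g(A+r/J-rt/4)$ is positive and nonincreasing on $[0,4]$, and
\[
\hat g(\vartheta(p,q))\le k_q(p)\le2\hat g(\vartheta(p,q)/4).
\]
Integrating over the level sets of $\hat g$ and using the measure estimate above, we get
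\begin{equation}\label{over}
\sup_p\int_\Gamma k_q(p)\,dq\le C_1\inf_{q\in\Gamma}m_q.
\end{equation}
The constant $C_1$ does not depend on $g$.

Put $\theta=J^{N/2}K^{-1/J}$. We have $k_q\ge g(A)$ where $\vartheta\le4/J$, and $k_q\le2g(A-r/J)$ where $\vartheta\ge32/J$. Hence $m_q\ge cJ^{-N/2}g(A)$. With (\ref{gap}) and (\ref{E}), this gives
\begin{equation}\label{tail}
\frac1{m_q}\int_{\{\vartheta\ge32/J\}}k_q\,dp\le C\theta,\qquad\frac{r+\E|v|}{m_q}\le C\theta.
\end{equation}
Define
\[
\mu_x(p)=\int_\Gamma\frac{D(q)}{m_q}k_q(p)\,dq.
\]
By (\ref{over}), $0\le\mu_x\le C_1\|D\|$. Each $k_q/m_q$ is a probability density, so (\ref{tail}) bounds the left side of (\ref{src2}) by $C\|D\|(J^{-1/2}+\theta)\|\psi\|_{C^1}$.

The measure $D(q)m_q^{-1}\mathbf 1_\Gamma\,dq$ has total mass $\pi_*\le C\|D\|\theta/(r+\E|v|)$, which is less than $1/2$ for small $\theta$. Let $V=v+Y_q$, with $q$ drawn from this measure. With the remaining probability $1-\pi_*$, let $V=V_*$, where $V_*\in\B$ is chosen so that $\E V=0$. Then $\|V_*\|\le C\|D\|\theta$. Up to an additive constant, $\E f(s+V(p))$ equals
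\[
G_x(p,s)=(1-\pi_*)f(s+V_*(p))+\sigma\int_\Gamma\frac{D(q)}{m_q}\Psi(s+Y_q(p))\,dq.
\]
Hence $G_x\in\G$. Choose first $J$ and then $K$ large, independently of $x$. This gives (\ref{src1}) and (\ref{src2}). The function $\Psi$ is now fixed and locally Lipschitz, and the $Y_q$ are uniformly bounded. This gives the common Lipschitz constant.

\emph{Step 2: Sources along a trajectory.} Fix $x\in L^\infty$ and $0\le D\in L^\infty$. Put
\[
R_0=C_0(\|x\|+C_1\|D\|+1)+1,\qquad f^*=\max_{|s|\le R_0}|f(s)|.
\]
Let $0<\varepsilon<\tau\le1/(f^*+3)$ and $M\ge R_0$. Apply Step 1 to $D/\tau$, $M$ and $\varepsilon$. Divide $[0,\tau]$ into steps of equal length $\iota\le\varepsilon/2$. We construct a solution $\xi$ from $x$, one step at a time.

Let $x_k$ be the time average of $\xi$ over $[(k-1)\iota,k\iota]$. Call the step $[k\iota,(k+1)\iota)$ \emph{active} if $k\iota\ge\varepsilon$ and $\|x_k\|_{C^1}\le M$. On an active step, use the field $G_{x_k}$ and put $\mu(t)=\mu_{x_k}$. On any other step, use the field $f$ and put $\mu(t)=0$. Let $F(t)$ be the resulting forcing, so that $\xi=S(t)x+S*F$.

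Suppose that, up to some time,
\begin{equation}\label{boot}
\|F(t)\|\le(C_1\|D\|+1)/\tau.
\end{equation}
Up to that time, $\|\xi\|\le R_0-1$. For $t\ge\varepsilon/2$, $\xi$ also has a modulus of continuity in $C(\bar\Omega)$ that does not depend on $\iota$. Hence $\|\xi(t)-x_k\|$ is uniformly small on active steps if $\iota$ is small. By the common Lipschitz constant and (\ref{src1}), for small $\iota$ we obtain
\begin{equation}\label{rest}
\|F(t)-\sigma\mu(t)\|\le f^*+2.
\end{equation}
This estimate holds also at the initial instant of a step, where it uses only the past of $\xi$. It implies (\ref{boot}) with a margin of at least $1$. By continuation, $\xi$ exists on $[0,\tau]$, and (\ref{boot}) and (\ref{rest}) hold throughout. Lemma \ref{l6} gives $\xi(\tau)\in\Rc_\tau(x)$.

By (\ref{boot}), Lemma \ref{l1} and Jensen's inequality,
\[
\sum_{k\iota\ge\varepsilon}\iota\,\|x_k\|_{W^{2,\nu}}^\nu\le\int_{\varepsilon/2}^\tau\|\xi(t)\|_{W^{2,\nu}}^\nu\,dt\le C_{\varepsilon,\tau},
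\]
where $C_{\varepsilon,\tau}$ depends neither on $M$ nor on $\iota$. Consider the set of $(p,t)\in Q_\tau$ for which the step is not active or $p\notin\Gamma_M(x_k)$. By Lemma \ref{l3} and Chebyshev's inequality, its measure is at most $2\varepsilon|\Omega|+CC_{\varepsilon,\tau}M^{-\nu}$.

For each $\varepsilon$, choose $M$ so that the last term is at most $\varepsilon$, and then choose $\iota$ as above. The functions $\mu$ are bounded by $C_1\|D\|/\tau$. By (\ref{src2}), they converge to $D/\tau$ weak* in $L^\infty(Q_\tau)$ as $\varepsilon\to0$. Take a weak* limit of $\xi(\tau)$ along a subsequence. By (\ref{rest}) and Lemma \ref{l5}(b),
\[
S(\tau)x+\frac\sigma\tau\int_0^\tau S(t)D\,dt+e_\tau\in\Rc_\tau(x),\qquad\|e_\tau\|\le C_0(f^*+2)\tau.
\]
The number $f^*$ does not depend on $\tau$. Letting $\tau\to0$ gives $x+\sigma D\in\Rc_0(x)$, so $\sigma D\in\W$. Every element of $L^\infty$ is the sum of a constant and such a function $\sigma D$. Hence $\W=\V=L^\infty$. \hfill$\blacksquare$

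\end{document}
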